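\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\DeclareMathOperator{\Csp}{CSP}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\acl}{acl}
\DeclareMathOperator{\col}{col}
\newcommand{\mA}{\mathbb A}
\newcommand{\mC}{\mathbb C}
\newcommand{\mT}{\mathbb T}
\newcommand{\mN}{\mathbb N}
\newcommand{\mZ}{\mathbb Z}
\newcommand{\spn}[1]{\langle #1\rangle}

\begin{document}

\title[A dichotomy for reducts of unions of vector spaces]{A Dichotomy for First-Order Reducts of Finite Disjoint Unions of Vector Spaces over Finite Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bodirsky and Mottet proved a complexity dichotomy for the constraint satisfaction problems of first-order reducts of unary structures, that is, of finite disjoint unions of pure sets. We extend it to finite disjoint unions of vector spaces over finite fields, where the field and the dimension may vary from part to part. The CSP of a finite-signature reduct of such a union is in P if its model-complete core has a pseudo-Siggers polymorphism, and is NP-complete otherwise. The algorithm is a new reduction to finite-domain CSPs. Its analysis rests on a fixed-point theorem for solvable groups whose order has only large prime divisors.
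\end{abstract}

\maketitle

\section{Introduction}

For a structure $\mA$ with a finite relational signature, the \emph{constraint satisfaction problem} $\Csp(\mA)$ asks whether a given conjunction of atomic formulas can be satisfied in $\mA$. If $\mA$ is finite, the problem is in P or NP-complete by the theorem of Bulatov~\cite{Bulatov} and Zhuk~\cite{Zhuk}.

Bodirsky and Mottet~\cite{BM} carried this dichotomy over to first-order reducts of unary structures. These templates mix a finite-domain problem with the equality constraints of~\cite{BK}: a solution selects a part for each variable, and the equalities that it must satisfy depend on the selection. The dichotomy was later proved for all $\omega$-categorical monadically stable structures~\cite{Bodor} and for reducts of Johnson graphs~\cite{BB}. All these templates are stable, and all are reducts of finitely bounded homogeneous structures, the setting of the tractability conjecture of Bodirsky and Pinsker~\cite{BPP}. Stability alone does not suffice, as there are stable $\omega$-categorical structures with undecidable CSPs~\cite{BBHS}.

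In this paper the parts carry linear structure. We view a vector space as the relational structure given by the graphs of addition and of the scalar multiplications. In a \emph{disjoint union}, each part keeps its relations and is named by a unary predicate. A \emph{first-order reduct} has the same domain, and its relations are definable without parameters. They may involve several parts at once. Passing to a countable elementary substructure does not affect the CSP, so we only consider countable structures.

\begin{thm}\label{thm:main}
Let $\mA$ be a finite-signature first-order reduct of a disjoint union of finitely many finite or countable vector spaces over finite fields. If the model-complete core of $\mA$ has a pseudo-Siggers polymorphism, then $\Csp(\mA)$ is in P. Otherwise it is NP-complete.
\end{thm}

This class is related to those studied earlier as follows.
\begin{enumerate}
\item It contains the class of~\cite{BM}, and hence all finite structures. Indeed, an infinite pure set is a reduct of a vector space, and a finite set with named elements is a union of zero spaces.
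\item The parts may also be affine or projective spaces over finite fields. An affine space is a reduct of a vector space, and replacing projective points by the vectors on them gives a homomorphically equivalent template. Together with pure sets, these are all the geometries of $\omega$-categorical strictly minimal sets~\cite{CHL}.
\item It is not covered by the conjecture of Bodirsky and Pinsker, because homogeneous structures with a finite relational signature interpret no infinite group~\cite{Macpherson}. It neither contains nor is contained in the class of~\cite{Bodor}.
\item Bossi\`ere~\cite{Bossiere} classified nearly all CSPs of reducts of one vector space over the two-element field. Bodirsky and Quinn-Gregson~\cite{BQ} classified equations and disequalities over $\omega$-categorical abelian groups. The reducts of one space over a prime field are known up to interdefinability~\cite{BKS,BPSS}, but we do not use this.
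\end{enumerate}

The main difficulty is the interaction of the parts. In~\cite{BM}, tractability comes from a canonical polymorphism, which induces a cyclic operation on the set of parts. Here such a polymorphism need not exist.

\begin{exa}
Let $X_0$ and $X_1$ be the sets of nonzero vectors of two infinite spaces over $\mathbb F_3$, and let $X_2=\{1,-1\}$. Write $i(x)=j$ if $x\in X_j$, and consider the relations
\[ y=-x \qquad\text{and}\qquad i(x)+i(y)+i(z)\equiv 1 \pmod 3 \]
on $X_0\cup X_1\cup X_2$. An instance is satisfiable if and only if its binary constraints form a bipartite graph and the resulting linear system for the indices is solvable. So the CSP is in P. Now collapse each of $X_0$ and $X_1$ to a point. In the quotient, $x=-x$ defines these two points, and on them the ternary relation is 1-in-3. The CSP of the quotient is therefore NP-complete.
\end{exa}

We derive Theorem~\ref{thm:main} from an algebraic statement that extends the cyclic term theorem of Barto and Kozik~\cite{Cyclic} to our class. Call a finite group \emph{$N$-rough} if it is solvable and no prime $\le N$ divides its order.

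\begin{thm}\label{thm:ua}
Let $\mA$ be as in Theorem~\ref{thm:main}, and suppose that its model-complete core $\mC$ has a pseudo-Siggers polymorphism. There is an $N$ with the following property. If an $N$-rough group $\Gamma$ of permutations of the coordinates preserves a nonempty primitive positive definable relation $R$ of $\mC$, then $\Gamma$ preserves some $\Aut(\mC)$-orbit contained in $R$. In particular, for each prime $p>N$ there are a polymorphism $f$ and endomorphisms $u,v$ of $\mC$ with
\[ uf(x_1,\dots,x_p)=vf(x_2,\dots,x_p,x_1). \]
\end{thm}

The proof is organised as follows. Section~\ref{sect:types} reduces $\Csp(\mA)$ to a finite-domain CSP. As in~\cite{BM}, the new variables describe types of short tuples. We add \emph{frames}, which break the symmetry between a vector and its multiples, and \emph{marks}, which certify that the local linear equations are globally consistent. Section~\ref{sect:tract} gives a condition under which the finite template is tractable. Section~\ref{sect:finite} studies symmetric relations over arbitrary finite idempotent algebras. Section~\ref{sect:reducts} combines this with a version of the mashup argument of~\cite{BM} to prove both theorems.

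\section{Notation}

A relation is \emph{invariant} in a structure if all polymorphisms preserve it. Invariant relations are closed under primitive positive (pp) definitions. An $\omega$-categorical structure is a \emph{model-complete core} if its endomorphisms are elementary. In that case every orbit of tuples is invariant. Each $\omega$-categorical structure is homomorphically equivalent to an $\omega$-categorical model-complete core, unique up to isomorphism~\cite{Cores}. If a group $\Gamma$ acts on a finite set $\Omega$, then a relation $R\subseteq D^\Omega$ is \emph{$\Gamma$-symmetric} if it is closed under the induced permutations of coordinates.

Throughout, $\mA$ is as in Theorem~\ref{thm:main}. We write its domain as a disjoint union
\[ A=A_0\cup X_1\cup\dots\cup X_n, \]
where $A_0$ is finite and $X_i=V_i\setminus\{0\}$ for a countably infinite vector space $V_i$ over a finite field $F_i$. The group $H=\prod_i\GL(V_i)$ acts by automorphisms of $\mA$ that fix $A_0$ pointwise, so $\mA$ is $\omega$-categorical. The $H$-orbit of a tuple is determined by its entries in $A_0$, the parts of its other entries, and the linear relations among them.

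By a \emph{subspace} we mean a choice of a subspace in each $V_i$, and linear maps act on each $V_i$ separately. The subspace spanned by a tuple $\bar a$, ignoring entries from $A_0$, is denoted by $\spn{\bar a}$.

\section{Framed Types}\label{sect:types}

A \emph{frame} is a map $\varphi$ that sends each $X_i$ into $F_i$ and satisfies $\varphi(\gamma x)=\gamma\varphi(x)$ for $\gamma\in F_i^\times$. Its \emph{support} is $A_0\cup\{x:\varphi(x)\ne0\}$, and it is \emph{total} if the support is $A$. We put $\varphi(0)=0$.

Consider pairs $(\bar a,\varphi)$ with $\bar a$ in the support of $\varphi$. Two such pairs $(\bar a,\varphi)$ and $(\bar a',\varphi')$ have the same \emph{framed type} if some $\alpha\in H$ maps $\bar a$ to $\bar a'$ and satisfies $\varphi'\alpha=\varphi$ on $\spn{\bar a}$.

A \emph{marking} over a tuple $\bar z$ consists of a linear projection $r$ onto $\spn{\bar z}$ and a total frame $\psi$. Given a marking, and a frame whose support contains $\bar z$ and $x$, the \emph{mark} of $x$ over $\bar z$ records
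\begin{itemize}
\item the framed type of $\bar zx$, and
\item if $x\notin A_0$, the ways of writing $r(x)$ as a linear combination of $\bar z$, together with the scalar $\psi(x-r(x))$.
\end{itemize}

Let $m\ge2$ bound the arities of the relations of $\mA$. We define a finite structure $\mT$. Its elements are the framed types of tuples of length at most $2m$ and the marks over $m$-tuples. It has the following relations:
\begin{itemize}
\item for each relation $R$ of $\mA$, the set of framed types of tuples from $R$;
\item for all $k,l\le 2m$ and $\sigma\colon\{1,\dots,k\}\to\{1,\dots,l\}$, the graph of the map that sends the framed type of $(a_1,\dots,a_l)$ to that of $(a_{\sigma(1)},\dots,a_{\sigma(k)})$;
\item an $(m+1)$-ary relation $\mathrm{Mark}$. Its tuples list the framed type of $\bar z\bar x$ and the marks of $x_1,\dots,x_m$ over $\bar z$, where $\bar z,\bar x$ are $m$-tuples and one frame and one marking are used throughout.
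\end{itemize}

\begin{thm}\label{thm:reduction}
There is a polynomial-time reduction from $\Csp(\mA)$ to $\Csp(\mT)$.
\end{thm}

\begin{proof}
Given an instance of $\Csp(\mA)$, introduce a variable $u_{\bar x}$ for each tuple $\bar x$ of at most $2m$ of its variables, and a variable $v_{\bar z,x}$ for each $m$-tuple $\bar z$ and each variable $x$. Translate each constraint $R(\bar x)$ into the unary constraint on $u_{\bar x}$. Link the variables $u_{\bar x}$ by all applicable constraints of the second kind. Finally, impose $\mathrm{Mark}(u_{\bar z\bar x},v_{\bar z,x_1},\dots,v_{\bar z,x_m})$ for all $m$-tuples $\bar z,\bar x$. This takes polynomial time.

A solution of the old instance gives one of the new instance after choosing a total frame and a marking over each $m$-tuple.

Conversely, take a solution of the new instance. The value of $u_x$ assigns to $x$ either an element of $A_0$ or a part $X_i$. Let $L_i$ be the free $F_i$-space on the variables with part $X_i$, modulo all linear relations that hold in the types assigned to $m$-tuples. Embed $L_i$ into $V_i$. This gives an assignment into $A$. We show that it maps every $m$-tuple $\bar z$ of variables into the $H$-orbit of a tuple $\bar a$ that realises the value of $u_{\bar z}$. All constraints are then satisfied.

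The linear relations of $\bar a$ hold for $\bar z$ by construction. For a variable $x$ with part $X_i$, let $\rho(x)\in\spn{\bar a}$ be the linear combination recorded in the value of $v_{\bar z,x}$. For each $m$-tuple $\bar x$, the Mark constraint provides a realisation $\bar a\bar b$ of the value of $u_{\bar z\bar x}$ and a projection $r$ onto $\spn{\bar a}$ with $r(b_j)=\rho(x_j)$. Hence $\rho$ respects the defining relations of $L_i$ and is linear on $L_i$. For $\bar x=\bar z$ we have $\bar b=\bar a$, so $\rho(z_j)=a_j$. Thus $\bar z$ satisfies no further linear relations.
\end{proof}

\section{A Tractability Condition}\label{sect:tract}

We first collect the known results on polymorphisms that we need. We then construct finite framed sets with many symmetries, and use them to obtain cyclic polymorphisms of $\mT$.

\subsection{Cyclic and Pseudo-Siggers Operations}

An operation of arity at least $2$ is \emph{cyclic} if it is unchanged by rotating its arguments. A polymorphism $s$ is \emph{pseudo-Siggers} if
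\[ us(x,y,x,z,y,z)=vs(y,x,z,x,z,y) \]
holds identically for some endomorphisms $u,v$. An operation is \emph{Siggers} if it satisfies this identity without $u$ and $v$.

\begin{thm}\label{thm:known}
\leavevmode
\begin{enumerate}
\item A finite structure with a finite signature and a cyclic polymorphism has its CSP in P~\cite{Bulatov,Zhuk}.
\item A finite idempotent algebra with a Siggers term has a cyclic term of every prime arity larger than its size~\cite{Cyclic}.
\item If an $\omega$-categorical model-complete core has a pseudo-Siggers polymorphism, then so does each of its expansions by finitely many constants. If it has none and its signature is finite, then its CSP is NP-hard~\cite{BP}.
\end{enumerate}
\end{thm}

Let $f$ be a function of several variables, and let $\sim$ be an equivalence relation on its codomain. A coordinate $i$ is \emph{essential} if two tuples that differ only at $i$ have inequivalent images.

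\begin{lem}\label{lem:essential}
Let $s$ be a pseudo-Siggers polymorphism of a model-complete core. Let $Y$ be an infinite orbit, and let $\sim$ be a definable equivalence relation on $Y$ with finite classes. Then the restriction of $s$ to $Y$ has at least two essential coordinates.
\end{lem}

\begin{proof}
Otherwise there is an $i$ with $s(\bar x)\sim s(x_i,\dots,x_i)$ for all $\bar x\in Y^6$. The two sides of the identity have different variables at position $i$, so $us(x,\dots,x)\sim vs(y,\dots,y)$ for all $x,y\in Y$. This is impossible because endomorphisms are injective.
\end{proof}

\subsection{Symmetric Samples}

Finite vector spaces with a frame can be amalgamated: amalgamate the spaces and let the frame vanish on the new vectors. By Fra\"\i ss\'e's theorem, applied to each $V_i$, there is a frame $\varphi^*$ with two properties. Every finite framed extension of a finite subspace embeds over that subspace. Every frame-preserving isomorphism between finite subspaces extends to an element of the stabiliser $H^*\le H$ of $\varphi^*$. Let $S^*$ be the support of $\varphi^*$. Framed types then correspond to $H^*$-orbits of tuples from $S^*$.

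The next proof uses character sums in the way Graham and Spencer~\cite{GS} did for Paley tournaments.

\begin{lem}\label{lem:singer}
Let $F\subseteq F'$ be finite fields and let $N,d\in\mN$. There are a finite extension $E$ of $F'$ and an $N$-rough subgroup $\Sigma$ with $E^\times=\Sigma\times F'^\times$ whose projection $\chi\colon E^\times\to F'^\times$ has the following property. If $U$ is an $F$-space of dimension at most $d$ and $\theta\colon U\setminus\{0\}\to F'^\times$ commutes with multiplication by $F^\times$, then $\theta=\chi\eta$ for an $F$-linear embedding $\eta\colon U\to E$.
\end{lem}

\begin{proof}
Let $Q=|F'|$, let $l>\max(N,Q)$ be prime, and let $|E|=Q^l$. Let $\Sigma$ be the subgroup of order $(Q^l-1)/(Q-1)$. This number is congruent to $l$ modulo $Q-1$, so it is coprime to $Q-1$. Modulo each of its prime divisors $Q$ therefore has order $l$, and these divisors exceed $l$.

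We define $\eta$ one dimension at a time. To extend it from $U'$ to a new vector $u_0$, we need $v\in E$ with $\chi(v+\eta(u))=\theta(u_0+u)$ for all $u\in U'$. Put $k=|U'|$. By Weil's bound~\cite[Theorem~5.41]{LN},
\[ \Big|\sum_{v\in E}\prod_{i=1}^k\chi_i(v+a_i)\Big|\le k\sqrt{|E|} \]
for distinct $a_i$ and multiplicative characters $\chi_i$ that are not all trivial, where $\chi_i(0)=0$. By orthogonality of characters, the number of suitable $v$ is at least $(|E|-k)(Q-1)^{-k}-k\sqrt{|E|}$. As $k\le|F|^d$, this is positive when $l$ is large.
\end{proof}

\begin{lem}\label{lem:sample}
Let $\bar z$ be a tuple from $S^*$ and let $N,d\in\mN$. There are a finite set $S\subseteq S^*$ containing $\bar z$, a marking over $\bar z$, and an abelian $N$-rough group $\Sigma$ of $\varphi^*$-preserving automorphisms of a finite subspace containing $\spn S$, such that $\Sigma$ fixes $\bar z$ and:
\begin{enumerate}
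\item $S$ is a union of $\Sigma$-orbits, and two of its elements lie in one orbit if and only if they have the same mark;
\item given a frame that agrees with $\varphi^*$ on $\spn{\bar z}$, a $d$-tuple $\bar x$ in its support, and any marking over $\bar z$, some $\bar x'\in S^d$ has the same marks as $\bar x$, and $\bar z\bar x'$ has the framed type of $\bar z\bar x$.
\end{enumerate}
\end{lem}

\begin{proof}
We put $A_0$ into $S$ and treat each $V_i$ separately. Let $F=F_i$ and $U=\spn{\bar z}\cap V_i$. Let $\Theta$ be the set of pairs $(\theta,\delta)$ with $\theta\colon U\to F$ and $\delta\in F^\times$. The group $F^\times$ acts freely on $\Theta$ by
\[ \gamma\cdot(\theta,\delta)=\big(u\mapsto\gamma\theta(\gamma^{-1}u),\ \gamma\delta\big). \]
So we may identify $\Theta$ with an $F^\times$-invariant subset of $F'^\times$ for a finite extension $F'$ of $F$, and choose an equivariant retraction $\pi\colon F'^\times\to\Theta$.

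Take $E,\Sigma,\chi$ from Lemma~\ref{lem:singer}, and let $\Sigma$ act on the second summand of $U\oplus E$. For $v\in E^\times$ with $\pi\chi(v)=(\theta,\delta)$, give $u+v$ the frame value $\theta(u)$ and put $\psi(v)=\delta$. Let $r$ be the projection onto $U$. Embed this framed space into $(V_i,\varphi^*)$ over $U$, and extend $r$ and $\psi$ to $V_i$. Put into $S$ those elements of the support that lie in $U$ or have the form $u+v$ with $\chi(v)\in\Theta$.

The mark of such an element $u+v$ carries exactly the information $u$ and $\chi(v)$, which gives~(1). For~(2), let $\varphi$ and $(r',\psi')$ be the given frame and marking. Apply Lemma~\ref{lem:singer} to the space $\ker r'\cap\spn{\bar z\bar x}\cap V_i$ and the map $v\mapsto(u\mapsto\varphi(u+v),\ \psi'(v))$. Extend the resulting embedding by the identity on $U$, and let $\bar x'$ be the image of $\bar x$.
\end{proof}

\subsection{Framed Cyclic Polymorphisms}

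The wreath product $G_p=H^*\wr\mZ_p$ acts on $(S^*)^p$, with $\mZ_p$ rotating the coordinates.

\begin{defi}
A \emph{framed cyclic polymorphism} of arity $p$ is a homomorphism $f$ from the substructure $(S^*)^p$ of $\mA^p$ to $\mA$, together with a frame $\varphi'$ whose support contains the image of $f$, subject to the following condition. For every tuple $\bar y$ of elements of $(S^*)^p$ and every $g\in G_p$, the tuples $f(\bar y)$ and $f(g\bar y)$ have the same framed type with respect to $\varphi'$.
\end{defi}

In this situation $g\cdot f(y)=f(gy)$ defines a linear action of $G_p$ on the span of the image of $f$.

\begin{thm}\label{thm:tract}
If $\mA$ has a framed cyclic polymorphism whose arity $p$ is a prime larger than all $|F_i|$, then $\mT$ has a cyclic polymorphism and $\Csp(\mA)$ is in P.
\end{thm}

\begin{proof}
We define a $p$-ary operation $c$ on $\mT$. Given $p$ framed types of equal length, realise them in $S^*$, apply $f$, and take the framed type with respect to $\varphi'$. This is well defined and cyclic, and it preserves the relations of the first two kinds.

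For each framed type $b$ of $m$-tuples, fix a realisation $\bar z_b$ in $S^*$. Take $S_b$, $\Sigma_b$ and a marking from Lemma~\ref{lem:sample}, with $d=m$ and $N=p$. For $\bar b=(b_1,\dots,b_p)$ let $\bar z_{\bar b}=f(\bar z_{b_1},\dots,\bar z_{b_p})$. Let $\Gamma$ be $\prod_i\Sigma_{b_i}$, extended by $\mZ_p$ if $\bar b$ is constant.

Each element of $\Gamma$ acts on $\prod_iS_{b_i}$ as some element of $G_p$. So $\Gamma$ acts linearly on $\spn{f(\prod_iS_{b_i})}$, and it fixes $\bar z_{\bar b}$. Its order is coprime to all $|F_i|$, so averaging gives an equivariant projection onto $\spn{\bar z_{\bar b}}$. Its order is also coprime to all $|F_i|-1$. Hence the stabiliser of a line fixes that line pointwise, and there is an invariant total frame. We obtain a marking over $\bar z_{\bar b}$ that is $\Gamma$-invariant on this span. If $\bar b$ is not constant, then its $p$ rotations are distinct. We choose the marking for one of them and carry it to the others by the linear action of $\mZ_p$.

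Now let $\mu_1,\dots,\mu_p$ be marks over tuples of framed types $b_1,\dots,b_p$. Choose $x_i\in S_{b_i}$ with mark $\mu_i$, and let $c(\mu_1,\dots,\mu_p)$ be the mark of $f(x_1,\dots,x_p)$ over $\bar z_{\bar b}$. By Lemma~\ref{lem:sample}(1) and $\Gamma$-invariance, this does not depend on the choice of the $x_i$. It is cyclic by the choice of the markings. By Lemma~\ref{lem:sample}(2), every tuple of Mark is witnessed inside some $S_b$, so $c$ preserves Mark.

On all remaining $p$-tuples let $c$ be constant. The claim about $\Csp(\mA)$ follows from Theorems~\ref{thm:reduction} and~\ref{thm:known}(1).
\end{proof}

\section{Symmetric Subalgebras}\label{sect:finite}

The finite algebras that arise below need not have a Siggers term, so we need a result that holds without one. We use Zhuk's theory of \emph{strong subuniverses}~\cite{Strong}. Each strong subuniverse has a type: binary absorbing with respect to a given term, central, or PC. The whole algebra has every type. A subuniverse $B$ of $S$ is \emph{binary absorbing} if $t(B,S)\cup t(S,B)\subseteq B$ for a binary term $t$. It is \emph{projective} if every term operation has a coordinate $i$ such that its value lies in $B$ whenever its $i$th argument does. Beyond these two definitions, only the following facts are needed.

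\begin{thm}[{\cite[Theorems 3.3 and 3.5]{Strong}}]\label{thm:zhuk}
Let $S$ be a finite idempotent algebra with at least two elements.
\begin{enumerate}
\item Either $S$ has a nonempty proper subuniverse that is strong or projective, or it has a nontrivial quotient on which some term is the operation $x-y+z$ of an elementary abelian group.
\item Let $R\le S^k$ be subdirect, and let $B_1,\dots,B_k$ be strong subuniverses of one type. The projections of $R\cap\prod_iB_i$ have that type, provided that the type is not PC or that $S$ has no nonempty proper central subuniverse.
\item In the situation of \textup{(2)}, suppose that $k\ge3$ and that $R$ meets each product obtained from $\prod_iB_i$ by replacing one factor with $S$. Then $R$ meets $\prod_iB_i$.
\end{enumerate}
\end{thm}

A \emph{bit} of an algebra is a homomorphism onto a two-element algebra whose operations are projections. The next theorem is related to the results on cyclic relations in~\cite{Cyclic} and on fully symmetric relations in~\cite[Lemma~4.4]{Strong}. What matters for us is that the bit is defined on the whole projection, and not just on a subalgebra of it.

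\begin{thm}\label{thm:bit}
Let $D$ be a finite idempotent algebra, and let a $|D|$-rough group $\Gamma$ act on a finite set $\Omega$. Let $R$ be a minimal nonempty $\Gamma$-symmetric subuniverse of $D^\Omega$. Then each projection of $R$ to one coordinate is a singleton or has a bit.
\end{thm}

\begin{proof}
Let $P$ be a projection with $|P|\ge2$, and let $S$ be a nontrivial simple quotient of $P$. Restrict $R$ to the orbit of the coordinate in question and pass to $S$. We get a transitive action and a symmetric subdirect $R\le S^\Omega$. By minimality, $R$ does not meet $B^\Omega$ for any proper subuniverse $B$ of $S$. It suffices to find a bit of $S$.

As $S$ is simple, each binary projection $R_{\omega\omega'}$ is either a bijection or connected as a bipartite graph. Being joined by a bijection is a $\Gamma$-invariant equivalence relation on $\Omega$. The stabiliser of a class is transitive on that class, and it permutes the $|S|$ restrictions to the class of tuples from $R$. By roughness it fixes all of them. So every bijection $R_{\omega\omega'}$ is the identity.

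Suppose that $S$ has a nonempty proper strong subuniverse. Fix the type of one, choosing the central type if possible. Let $\mu$ be the distribution of $t_\omega$ for a uniformly random $t\in R$; it does not depend on $\omega$. Let $B$ be a proper subuniverse of the fixed type with $\mu(B)$ maximal. If $R_{\omega\omega'}$ is connected, then the neighbourhood of $B$ in it has strictly larger measure. It has the same type by Theorem~\ref{thm:zhuk}(2), so it equals $S$. Hence all binary projections meet $B^2$. By Theorem~\ref{thm:zhuk}(3) and induction, $R$ meets $B^\Omega$, a contradiction.

Suppose that $x-y+z$ is a term of $S$ for an elementary abelian group. Since $|\Gamma|$ is coprime to $|S|$, the average of the $\Gamma$-translates of a tuple of $R$ lies in $R$. This average is a constant tuple, again a contradiction.

So $S$ has a nonempty proper projective subuniverse $B$ that is not binary absorbing. Each term operation $f$ then has a unique coordinate $\xi(f)$ that witnesses projectivity, since two would give an absorbing binary term. Write $a\to b$ if $b=f(\bar a)$ for some $f$ and $\bar a$ with $a_{\xi(f)}=a$. This is a preorder. Call $a$ \emph{final} if $a\to b$ implies $b\to a$. The final elements are closed under $\to$, so they form a subuniverse.

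Given $t\in R$ and a coordinate, subdirectness lets us make that entry final by applying a term $f$ to tuples of $R$, with $t$ at position $\xi(f)$. Entries that were final remain so. After repeating this for all coordinates, we have a tuple of final elements. Hence all elements of $S$ are final, and $\to$ is symmetric. Since $B$ is closed under $\to$, so is its complement, and the indicator function of $B$ is a bit.
\end{proof}

\section{Reducts of Unions of Vector Spaces}\label{sect:reducts}

We first prove the fixed-point theorem for cores of an explicit form. Afterwards we show that the core of $\mA$ can be brought into this form whenever it has a pseudo-Siggers polymorphism.

\subsection{The Case of Standard Cores}

\begin{defi}
An $\omega$-categorical model-complete core $\mC$ with a pseudo-Siggers polymorphism is \emph{standard} if each orbit $Y$ of elements, called a \emph{component}, is of one of the following kinds. Here $G_Y$ is the group of automorphisms that fix everything outside $Y$.
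\begin{itemize}
\item A single point.
\item \emph{Free:} $Y=\Phi\times\mN$ for a finite set $\Phi$ of \emph{labels}. Automorphisms permute the \emph{fibres} $\Phi\times\{j\}$. All permutations of $\mN$ induce elements of $G_Y$. For each fibre, the automorphisms that fix everything outside it act transitively on it.
\item \emph{Linear} or \emph{affine:} for an infinite vector space $W$ over a finite field, $Y$ is $W\setminus\{0\}$ or an affine hyperplane that avoids $0$, respectively. Automorphisms act linearly on $Y$, and all linear bijections that preserve $Y$ induce elements of $G_Y$.
\end{itemize}
Two tuples have the same \emph{shape} if they agree in the components and labels of their entries, in which entries share a fibre, and in their linear relations.
\end{defi}

In this subsection $\mC$ is standard and $G=\prod_YG_Y$. Tuples of the same shape are conjugate under an automorphism that preserves all shapes. The goal is the following.

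\begin{thm}\label{thm:fixed}
There is an $N$ such that, for every $N$-rough group $\Gamma$ acting on a finite set $\Omega$, every nonempty invariant $\Gamma$-symmetric relation $R\subseteq C^\Omega$ contains a tuple whose $\Gamma$-translates all have the same shape.
\end{thm}

A family in an infinite component $Y$ is \emph{independent} if its members lie in distinct fibres or are linearly independent, according to the kind of $Y$. Independent tuples of a given length form an orbit. Write $x\sim y$ if $(x,y)$ is not independent. In the linear case put $W_0=W$, and in the affine case put $W_0=Y-Y$.

\begin{lem}\label{lem:linear}
If $Y$ is linear or affine, then the restriction of a polymorphism $f$ to $Y^k$ extends to a linear map on its span in $W^k$. On $W_0^k$ this map has the form $\sum_if_i(w_i)$, and it does not vanish when all $w_i\ne0$.
\end{lem}

\begin{proof}
Suppose that $\sum_{j=1}^l\kappa_ju_j=0$ with $u_j\in Y^k$. In the affine case, choose $w_0,w'\in Y^k$ that are, in each coordinate, linearly independent over the $u_j$. Put $w_j=w_{j-1}+\kappa_j(u_j-w')$. The triple $(w_{j-1},u_j,w')$ is independent in each coordinate and $f$ preserves orbits, so
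\[ f(w_j)=f(w_{j-1})+\kappa_j\big(f(u_j)-f(w')\big). \]
Here $\sum_j\kappa_j=0$, so $w_l=w_0$ and $\sum_j\kappa_jf(u_j)=0$. In the linear case, argue in the same way with $w'$ and $f(w')$ omitted. The last claim holds because $f$ preserves $Y$ and, in the affine case, the orbit of pairs of distinct points.
\end{proof}

Let $R\subseteq\prod_{\omega}Y_\omega$, where the $Y_\omega$ are components. A \emph{condition} on $t\in R$ is a statement of one of two forms:
\begin{itemize}
\item $t_\omega\not\sim t_{\omega'}$, for two coordinates with the same free component;
\item $\ell(t)\ne0$, where $\ell$ is a linear combination of coordinates with the same linear or affine component, and $\ell$ takes its values in $W_0$.
\end{itemize}
Conditions define invariant relations. Call $t\in R$ \emph{generic} if it satisfies every condition that some tuple of $R$ satisfies. The next lemma plays the role of the binary injections in~\cite{BK}.

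\begin{lem}\label{lem:generic}
Every nonempty invariant $R\subseteq\prod_\omega Y_\omega$ contains a generic tuple.
\end{lem}

\begin{proof}
It suffices to show that two satisfiable conditions can be satisfied together. The general case follows by induction, after intersecting $R$ with all but two of the conditions. So let $r\in R$ satisfy only the first of two conditions and $r'\in R$ only the second. Let $s$ be pseudo-Siggers. By Lemma~\ref{lem:essential}, it has two essential coordinates on each infinite component.

We start with an observation. Let $i$ be essential on the component $Y$ of a condition, and let $t_1,\dots,t_6\in R$, where $t_i$ satisfies the condition. Then $s(\alpha_1t_1,\dots,\alpha_6t_6)$ satisfies it for suitable $\alpha_k\in G_Y$.

If $Y$ is linear or affine, the linear map $s_i$ is nonzero, so it takes at least two values on $W_0\setminus\{0\}$. Since $G_Y$ is transitive on this set, it suffices to vary $\alpha_i$. If $Y$ is free, take $\bar x,\bar x'\in Y^6$ that witness that $i$ is essential. For $k\ne i$ choose $y_k$ such that $(x_k,y_k)$ is $G_Y$-conjugate to the relevant pair of entries of $t_k$. For each $y_i$ outside the fibres of $x_i$ and $x_i'$, the value $s(\bar y)$ is inequivalent to $s(\bar x)$ or to $s(\bar x')$. This proves the observation. Exchanging $\bar x$ and $\bar x'$ if necessary, we even have $s(\bar x)\not\sim s(\bar y)$ for infinitely many $y_i$.

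Choose $i\ne j$ that are essential on the components of the first and the second condition, respectively. Put $r$ at position $i$ and $r'$ at the other positions. If the two components differ, apply the observation to each. If they are the same linear or affine component, then varying $\alpha_i$ does not affect the second linear form and varying $\alpha_j$ does not affect the first. So both conditions can be met.

It remains to treat conditions $x\not\sim y$ and $u\not\sim v$ in one free component. Suppose that they are incompatible. In $r'$, one of $u,v$ is inequivalent to the other three entries; say $v$. In $r$, the entry $v$ is inequivalent to one of $x,y$; say $x$.

Take $\bar x$, the elements $y_k$, and infinitely many $y_i$ from the observation. For $k\ne i$, fix $u_k$ such that $(x_k,y_k,u_k,v_k)$ occurs in a conjugate of $r'$ for cofinitely many $v_k$. Complete each $(x_i,y_i)$ to a quadruple that occurs in a conjugate of $r$. Since $v\not\sim x$ in $r$, this can be done so that infinitely many $v_i$ appear. Incompatibility gives $s(\bar u)\sim s(\bar v)$ for all these choices.

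So when $v_i$ ranges over a certain infinite set and the other $v_k$ range over cofinite sets, the class of $s(\bar v)$ depends only on $v_i$. The same holds with $j$ in place of $i$. Hence this class is constant on a product of six infinite sets. But $s$ preserves independent pairs, a contradiction.
\end{proof}

\begin{prop}\label{prop:fixed}
The conclusion of Theorem~\ref{thm:fixed} holds for relations $R$ that are contained in a product of components.
\end{prop}

\begin{proof}
The generic tuples form a nonempty invariant symmetric relation, so we may assume that all tuples of $R$ are generic. Their shapes then differ only in the labels. The coordinates with free components split into classes $\Delta$, each of which occupies a single fibre in every tuple of $R$.

Define a graph on $\Delta\times\Phi$ by joining $(\omega,a)$ and $(\omega',b)$ if some tuple of $R$ has the labels $a$ and $b$ at $\omega$ and $\omega'$. Each connected piece of this graph meets every set $\{\omega\}\times\Phi$, so there are at most $|\Phi|$ pieces. If $N\ge|\Phi|$, the stabiliser of $\Delta$ fixes each of them. We can therefore select one piece for every class, equivariantly. Let $\Phi_\omega$ be the set of labels at $\omega$ in the selected piece. Let $L$ consist of those label vectors of tuples of $R$ that lie in $\prod_\omega\Phi_\omega$. It is symmetric, and it is nonempty because labels can be moved in each fibre separately.

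By Theorem~\ref{thm:known}(3), there is a pseudo-Siggers polymorphism $s$ that, together with its two endomorphisms, fixes pointwise as many fibres as we wish. By the pigeonhole principle, each free component $Y$ contains $|\Omega|$ of these fibres on which the label of $s(\bar x)$ is one and the same function $g_Y$ of the labels of $\bar x$. Any six tuples of $R$ can be moved, with their labels unchanged, so that each class occupies the same one of these fibres in all six tuples. Hence the operations $g_Y$ preserve the set of label vectors of $R$.

For every $j$, the set $\Phi_\omega\times\{j\}$ is pp-definable from $R$ and one of its own elements. Indeed, a closed walk in $\Delta$ based at $\omega$ defines a reflexive composition of binary projections of $R$, and a concatenation of sufficiently many such walks reaches the whole set. So $s$ preserves $\Phi_\omega\times\{j\}$ for the selected fibres, and $g_Y$ is an idempotent Siggers operation on $\Phi_\omega$.

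Thus $L$ is a subalgebra of a product of algebras $(\Phi_\omega,g_Y)$, and $\Gamma$ acts on $L$ by automorphisms. The product of the distinct algebras among these has size bounded in terms of $\mC$. Let $N$ exceed this bound. By Theorem~\ref{thm:known}(2), $L$ has a cyclic term $c_p$ for every prime $p>N$. Let $\Gamma'\lhd\Gamma''\le\Gamma$, where $\Gamma''/\Gamma'$ has prime order $p$ and is generated by the class of $\gamma$. If $\Gamma'$ fixes $t\in L$, then $\Gamma''$ fixes $c_p(t,\gamma t,\dots,\gamma^{p-1}t)$. As $\Gamma$ is solvable, it has a fixed point in $L$.
\end{proof}

To deal with several components at once, we introduce a finite set $D$ of \emph{colours}. Fix a basis indexed by $\mN$ in each linear component, and call the last nonzero coordinate of a vector its \emph{lead}. The colour $\col(x)$ consists of the component of $x$, together with the label in the free case and the lead in the linear case.

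\begin{lem}\label{lem:ramsey}
For every finite $S\subseteq C$ and all $k,l$ there is a finite $S'\subseteq C$ with the following property. For each $\chi\colon (S')^k\to\{1,\dots,l\}$ there are $\alpha_1,\dots,\alpha_k\in G$ that map $S$ into $S'$ without changing colours, and such that $\chi(\alpha_1x_1,\dots,\alpha_kx_k)$ depends only on the colours of $x_1,\dots,x_k\in S$.
\end{lem}

\begin{proof}
For $k=1$ we treat each component separately. For free components use the pigeonhole principle. By~\cite{GLR}, every colouring with a given number of colours of the points of a sufficiently large finite affine or projective space has a monochromatic subspace of any prescribed dimension. This settles the affine case. In the linear case, colour each line by the values of $\chi$ on its vectors, listed by lead. Finite subspaces of equal dimension admit a lead-preserving isomorphism, as one sees from echelon bases. The case of general $k$ follows by the usual product argument, one coordinate at a time.
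\end{proof}

An operation $g\colon D^k\to D$ is a \emph{behaviour} of a set $\mathcal F$ of polymorphisms if, for each finite $S$, some $f\in\mathcal F$ satisfies $\col f(\bar x)=g(\col\bar x)$ on $S^k$. The behaviours of the set of all polymorphisms form a clone $\mathcal K$. For every invariant relation $R$, this clone preserves $\col(R)$.

Suppose that $k$-ary polymorphisms $f_1,\dots,f_l$ are given for each finite $S'$. Since there are only finitely many $k$-ary operations on $D$, Lemma~\ref{lem:ramsey} yields $g_1,\dots,g_l\in\mathcal K$ with the following property. For every $S$ there are $S'$ and $\alpha_1,\dots,\alpha_k$ as in the lemma such that each $g_j$ describes the colours of $f_j(\alpha_1x_1,\dots,\alpha_kx_k)$ on $S^k$. We call this step \emph{canonising}.

Unary members of $\mathcal K$ preserve components. They are permutations, because endomorphisms commute with scalars and map fibres bijectively to fibres. Composing $g\in\mathcal K$ with the inverse of $x\mapsto g(x,\dots,x)$ therefore gives an idempotent $g^\circ\in\mathcal K$ whose values lie in the same components as those of $g$. We regard $D$ as an algebra whose operations are the idempotent members of $\mathcal K$.

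\begin{lem}\label{lem:mashup}
Let $\beta$ be a bit of a subalgebra $P$ of $D$. There is a component $Y$ such that, for every $k$, some $k$-ary operation of $D$ maps all tuples from $P^k$ on which $\beta$ is not constant to colours of $Y$.
\end{lem}

\begin{proof}
We first show that some component has colours in $P$ with both values of $\beta$. This adapts the mashup argument of~\cite{BM}. Suppose not, and regard $\beta$ as a function on the components that meet $P$. Each $g\in\mathcal K$ then has a unique \emph{index} $i$ such that the component of $g(\bar a)$ has value $\beta(a_i)$ for all tuples $\bar a$ from $P$.

Let $s$ be pseudo-Siggers. For $\sigma\colon\{1,\dots,6\}\to\{1,\dots,k\}$, let $\mathcal F_\sigma$ consist of the functions $s(\alpha_1x_{\sigma(1)},\dots,\alpha_6x_{\sigma(6)})$ with $\alpha_j\in G$. Let $\sigma$ and $\sigma'$ describe the two sides of the Siggers identity.

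Canonise $s$, and let $i$ be the index of the result. Identifying variables gives behaviours of $\mathcal F_\sigma$ and $\mathcal F_{\sigma'}$ with the distinct indices $\sigma(i)$ and $\sigma'(i)$. On the other hand, canonising $s(x,y,x,z,y,z)$ and $s(y,x,z,x,z,y)$ together gives behaviours of $\mathcal F_\sigma$ and $\mathcal F_{\sigma'}$ with equal indices, since endomorphisms preserve components. So one of the two sets has behaviours with different indices. Identifying variables again, we find a set $\mathcal F_\rho$ of binary functions that has behaviours $g_1,g_2$ of indices $1,2$.

Choose $a,b\in P$ with $\beta(a)=0$ and $\beta(b)=1$. Their components $Y_1$ and $Y_2$ differ. For a finite $S'$, let $(\alpha_j)$ and $(\alpha'_j)$ witness $g_1$ and $g_2$ on $S'$. Let $\alpha''_j\in G$ agree with $\alpha_j$ on $Y_{\rho(j)}$ and with $\alpha'_j$ elsewhere. On $S'$, the resulting member of $\mathcal F_\rho$ sends pairs of colours $(a,b)$ to the colour $g_1(a,b)$, and pairs of colours $(b,a)$ to the colour $g_2(b,a)$. Both of these lie in components of value $0$. Canonising gives a binary member of $\mathcal K$ without an index, a contradiction.

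So some component $Y$ has colours in $P$ with both values. It is free or linear.

Suppose that $Y=\Phi\times\mN$ is free. Fix a large prime $p$. For each large prime $q$, apply Proposition~\ref{prop:fixed} to the restrictions of $p$-ary polymorphisms to $(\Phi\times\{0,\dots,q-1\})^p$, with the group $\mZ_q\wr\mZ_p$. We get a polymorphism whose label on this set is a cyclic function of the labels of its arguments. Canonising gives $g\in\mathcal K$ such that $g^\circ$ is cyclic on the colours of $Y$. This is incompatible with $\beta$.

Hence $Y$ is linear. Given $S'$, let $U$ be a finite subspace that contains $S'\cap Y$. Let $f$ be a $k$-ary polymorphism whose restriction to $(U\setminus\{0\})^k$ is generic among all such restrictions. The projections are among these restrictions. So by Lemma~\ref{lem:linear}, the values $f(\bar x)$ satisfy exactly the linear relations that the tuples $\bar x$ satisfy in $U^k$.

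For each $i$ there is a linear embedding $U^k\to W$ under which $\bar x$ receives the lead of $x_i$ whenever $x_i\ne0$: write $x_1,\dots,x_k$ into consecutive blocks of coordinates, with $x_i$ last. Thus there is $\alpha_i\in G_Y$ with $\col\alpha_if(\bar x)=\col x_i$ on $(U\setminus\{0\})^k$. Canonise $\alpha_1f,\dots,\alpha_kf$ to obtain $g_1,\dots,g_k$. These agree on constant tuples, and $g_i^\circ$ is the $i$th projection on the colours of $Y$. At every tuple, the values of $g_1^\circ,\dots,g_k^\circ$ are all equal or all colours of $Y$. As $Y$ has both values of $\beta$, we get $\beta g_i^\circ(\bar a)=\beta(a_i)$ for $\bar a\in P^k$. If $\beta$ is not constant on $\bar a$, these values are not all equal. So $g_1^\circ$ has the required property.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Let $N\ge|D|$ be as in Proposition~\ref{prop:fixed}. Let $R_0$ be a minimal nonempty symmetric subuniverse of $\col(R)$, and let $P$ be its projection to a coordinate $\omega$. We claim that all colours in $P$ belong to one component.

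If $|P|\ge2$, then $P$ has a bit by Theorem~\ref{thm:bit}. Apply the operation from Lemma~\ref{lem:mashup} to a list of all tuples of $R_0$. On the entire orbit of $\omega$, the result has colours of $Y$. The tuples of $R_0$ with this property form a symmetric subuniverse, so the claim follows from minimality.

Hence $R$ meets a $\Gamma$-symmetric product of components. Apply Proposition~\ref{prop:fixed} to the intersection.
\end{proof}

\subsection{The General Case}

\begin{prop}\label{prop:core}
Suppose that the model-complete core of $\mA$ has a pseudo-Siggers polymorphism. Then it has a standard expansion $\mC$ by finitely many unary predicates. Moreover, there is a homomorphism $j$ from the core to $\mA$ that maps tuples of the same shape into the same $H$-orbit.
\end{prop}

\begin{proof}
Let $\iota$ be a homomorphism from the core to $\mA$, let $e$ be one in the other direction, and put $Z=\iota(C)$. Since $e\iota$ is elementary, $e$ maps $Z$ isomorphically onto an elementary substructure $C'$. Call $X_i$ \emph{used} if $Z\cap X_i$ is infinite. Let $Z_0$ be the finite set of elements of $Z$ outside the used parts. As $e\alpha\iota$ is elementary for all $\alpha\in H$, we have:
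\begin{itemize}
\item[$(*)$] if $\bar z$ is a tuple from $Z$, $X_i$ is used, and $\alpha\in\GL(V_i)$, then $e(\alpha\bar z)$ and $e(\bar z)$ have the same type.
\end{itemize}
In particular, the images of all elements of $(Z\cap X_i)\setminus\spn{\bar z}$ have the same type over $e(\bar z)$. So there are at most $n$ non-algebraic $1$-types over any finite set, and the core has Morley rank at most $1$. We use the following standard consequences (see~\cite{TZ}). Algebraic closure is a pregeometry, and independence will refer to it. There are finitely many strong $1$-types. The type of an independent sequence of tuples is determined by their strong types.

\medskip\noindent\emph{Step 1: the components.}
Let $\mC$ be the expansion by one predicate for each strong $1$-type. Each of these sets $Y$ is pp-definable from any $c\in Y$. This is clear if $Y$ is a point. Otherwise let $O$ be the orbit containing the independent pairs from $Y$; then $\exists z\,(O(c,z)\wedge O(y,z))$ defines $Y$. It follows that $\mC$ is a model-complete core whose orbits of elements are these sets, that $C'$ remains elementary, and, by Theorem~\ref{thm:known}(3), that $\mC$ has a pseudo-Siggers polymorphism.

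Property $(*)$ holds for $\mC$ as well. To see this, choose for each component a preimage in $Z$ of one of its elements, outside $X_i$ if possible. The components for which this is impossible are infinite, so their preimages can be chosen linearly independent over $\bar z$ and $\alpha\bar z$. We may then modify $\alpha$ outside $\spn{\bar z}$ so that it fixes all chosen preimages, and append these to $\bar z$.

Consequently, $e$ maps each used part into one component, and it maps linearly independent tuples from that part to independent tuples. For each infinite component $Y$, fix a used part $X_Y$ with $e(X_Y)\subseteq Y$. Call a sequence $\bar z$ from $Z\cap\bigcup_YX_Y$ \emph{good} if it is linearly independent and $e(\bar z)$ is independent over $e(Z_0)$. Any finite good sequence can be extended in any $X_Y$.

\medskip\noindent\emph{Step 2: circuits.}
Let $\bar z$ be a nonempty good tuple, and let $c$ be algebraic over $e(\bar z)$ but over no proper subtuple. We claim that all $z_i$ lie in one part and that
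\[ c=e(z_0)\quad\text{for some}\quad z_0=\textstyle\sum_i\lambda_iz_i\in Z\ \text{ with all }\lambda_i\ne0. \]
Indeed, $c\in C'$, so $c=e(z_0)$ with $z_0\in Z$, and $z_0\notin Z_0$ by independence. Each entry of $e(z_0\bar z)$ is algebraic over the other entries. By $(*)$, each entry of $z_0\bar z$ therefore lies in the span of the other entries, which proves the claim.

Every independent tuple is conjugate to the image of a good tuple. So every minimal dependent set lies in one component, and the components are mutually independent.

\medskip\noindent\emph{Step 3: free components.}
Suppose that an infinite component $Y$ has no minimal dependent set with more than two elements. Take the sets $\acl(c)\cap Y$, for $c\in Y$, as fibres, and enumerate them by tuples of one strong type. This defines the labels. The fibres are independent, also over the other components. So permuting them, or replacing one enumeration with another of the same strong type, gives an automorphism. Since all elements of $Y$ have the same strong type, $Y$ is free.

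For an infinite good sequence in $X_Y$, the fibre of $e(z_i)$ is by Step~2 the image of a subset of $Z$ on the line through $z_i$. After passing to a subsequence, the ratios between the vectors with given labels are the same on all these lines.

\medskip\noindent\emph{Step 4: coefficients are determined by types.}
Now let $Y$ have a minimal dependent set with at least three elements. Write $X=X_Y$, and let $F$ be its field. Call $\bar\lambda\in(F^\times)^l$ \emph{admissible} if it occurs in Step~2 for a good tuple in $X$. There is such a tuple with $l\ge2$. By $(*)$, the type $\tau(\bar\lambda)$ of $(e(\sum_i\lambda_ix_i),e(\bar x))$ is the same for all linearly independent $\bar x$ in $X$. We show that $\tau(\bar\lambda)$ determines $\bar\lambda$.

Let $h\colon X^k\to Y$ have the form $h(x_1,\dots,x_k)=f(\alpha_1e(x_1),\dots,\alpha_ke(x_k))$, where $f$ is a polymorphism and the $\alpha_i$ are automorphisms of $\mC$. A family in $X^k$ is in \emph{general position} if it is linearly independent in each coordinate. Its image under $h$ is then independent.

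This lets us \emph{eliminate} auxiliary points. If $B$ is finite and $c\in\acl(B\cup h(\bar w))$ for all $\bar w$ of a fixed length that are in general position over some finite subspace, then $c\in\acl(B)$. The reason is that among many independent choices of $\bar w$, one has its image independent from $B\cup\{c\}$.

Let $\mathcal R$ be the set of all $\kappa\in F^k$ such that
\[ h(x+\kappa(y-z))\in\acl(hx,hy,hz)\quad\text{for all }x,y,z\in X^k\text{ in general position}. \]
It is an additive group. If $\kappa,\kappa'\in\mathcal R$ and $\kappa$ is a unit of $F^k$, then $\kappa\kappa'\in\mathcal R$: put $w'=w+\kappa(y-z)$, form $x+\kappa'(w'-w)$, and eliminate $w$.

Choose in each of the $k$ coordinates an admissible tuple, all with the same type and with length $l\ge2$. Let $\kappa_1,\dots,\kappa_l\in F^k$ be the resulting coefficient vectors. Then $h$ maps $(\sum_i\kappa_iw_i,w_1,\dots,w_l)$ to a minimal dependent set whenever $\bar w$ is in general position. We claim that $\kappa_1\in\mathcal R$. Given $x,y,z$, take $w_3,\dots,w_l$ in general position over them, and define $w_2$ by $x=\kappa_1z+\sum_{i\ge2}\kappa_iw_i$. Then $hw_2$ is algebraic over $hx,hz,hw_3,\dots,hw_l$, and
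\[ x+\kappa_1(y-z)=\kappa_1y+\textstyle\sum_{i\ge2}\kappa_iw_i. \]
Eliminating $w_3,\dots,w_l$ proves the claim. It follows that the constant tuples in $\mathcal R$ form a field, so $1\in\mathcal R$. The claim now extends to $l=1$, because in that case $h(\kappa_1y)\in\acl(hy)$ for all $y$.

Next we show:
\begin{itemize}
\item[$(\dagger)$] if $u,u_1,\dots,u_l\in X^k$ and $u=\sum_i\kappa_iu_i$ with $\kappa_i\in\mathcal R$ and $\sum_i\kappa_i=1$, then $hu\in\acl(hu_1,\dots,hu_l)$.
\end{itemize}
Take $w_0,w'$ in general position over the $u_i$, and put $w_i=w_{i-1}+\kappa_i(u_i-w')$. Then $u=w_l+(w'-w_0)$. Each step uses a triple in general position, and we can eliminate $w_0$ and $w'$.

Suppose now that $\tau(\bar\lambda)=\tau(\bar\mu)$ and, say, $\lambda_1\ne\mu_1$. Use $\bar\mu$ in one coordinate and $\bar\lambda$ in the others, subtract the constant tuple $\lambda_1$, and divide by $\mu_1-\lambda_1$. This shows that $\mathcal R$ contains all standard basis vectors of $F^k$. By $(\dagger)$, if each coordinate of $u$ is taken from $x$ or from $y$, then $hu\in\acl(hx,hy)$.

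Let $i$ be an essential coordinate of $h$ with respect to interalgebraicity, witnessed by $x$ and $x'$. Let $y_i=x_i$, and let $y'$ arise from $y$ by changing this entry to $x'_i$. Then $hx'$ and $hy$ lie in $\acl(hx,hy')$, which equals $\acl(hx,hx')$ by exchange. So $h$ has finite range on the slice $\{y:y_i=x_i\}$. If there were a second essential coordinate, every point of $X^k$ would take its coordinates from two points of the two slices. Then $h$ would have finite range, which is false. So $h$ has at most one essential coordinate.

By Step~2, every finite subset of $Y$ has a conjugate inside $e(X)$. So for a pseudo-Siggers $f$, Lemma~\ref{lem:essential} lets us choose the $\alpha_i$ such that $h$ has two essential coordinates. This contradiction shows that $\bar\lambda=\bar\mu$.

\medskip\noindent\emph{Step 5: linear and affine components.}
Let $K\subseteq F$ be the field $\mathcal R$ obtained for $h=e$. It contains all entries of admissible tuples. Take an infinite good sequence $\bar z$ in $X$, let $W$ be its $K$-span, and put
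\[ \Lambda=\{u\in Z: e(u)\in Y\cap\acl(e\bar z)\}. \]
By Step~2, $\Lambda\subseteq W$. Linearly independent tuples from $\Lambda$ are good. By Steps~2 and~4, their admissible combinations lie in $\Lambda$. If $u\in X$ and $e(u)\in\acl(e\bar z)$, then $e(u)=e(u')$ for some $u'\in\Lambda$, and $u'$ must be a multiple of $u$.

If every admissible tuple has sum $1$, then these facts and $(\dagger)$ show that $\Lambda$ is the $K$-affine span of $\bar z$.

Otherwise let $\bar\lambda$ be admissible with a different sum. For linearly independent $\bar w$, the vector $0$ is a $K$-affine combination of $\bar w$ and $\sum_i\lambda_iw_i$. Eliminating $\bar w$, we see that $(\dagger)$ holds for $e$ without the requirement $\sum_i\kappa_i=1$. So $\Lambda$ meets every line of $W$. Let $\gamma$ generate $K^\times$, let $l$ be its order, and let $u\in\Lambda$ be a multiple of $\sum_{i=1}^l\gamma^iz_i$. Rotating the coefficients shows that $\gamma u\in\Lambda$. As $e(\gamma u)\in\acl(e(u))$, the $1$-tuple $(\gamma)$ is admissible. Hence $\Lambda=W\setminus\{0\}$.

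In both cases, a tuple from $\Lambda$ is linearly independent if and only if its image is independent. By Step~4, the type of the image determines, and is determined by, the linear relations of the tuple. A bijection from a basis of $Y$ to $e(\bar z)$ extends to an elementary bijection $Y\to e(\Lambda)$, and we use it to transfer the linear structure to $Y$. A bijection between two bases of $Y$ extends to an automorphism that fixes the other components. So $Y$ is affine or linear.

\medskip
Finally, take an elementary map $C\to C'$ that sends the labelled fibres of each free component to those selected in Step~3, and each linear or affine component onto its set $e(\Lambda)$. Let $j$ be its composition with the inverse of $e|_Z$. Distinct infinite components go to distinct used parts, and the one-point components go to $Z_0$. So the shape of a tuple determines the $H$-orbit of its image.
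\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ua}]
A pp-definable relation of the core is invariant in the standard expansion, so the first statement follows from Theorem~\ref{thm:fixed}. For a finite $S\subseteq C$, apply that theorem with $\Gamma=\mZ_p$ to the restrictions of $p$-ary polymorphisms to $S^p$. We get a polymorphism that agrees with its rotation on $S^p$ up to an automorphism. The compactness argument in the proof of~\cite[Proposition~6.6]{BPP} turns these local identities into the stated one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A satisfiable instance with $l$ variables has a solution inside $l$-dimensional subspaces, so $\Csp(\mA)$ is in NP. If the core has no pseudo-Siggers polymorphism, the problem is NP-hard by Theorem~\ref{thm:known}(3).

Otherwise take $\mC$ and $j$ from Proposition~\ref{prop:core}. Let $N$ be as in Theorem~\ref{thm:fixed} and at least as large as all $|F_i|$, and fix a prime $p>N$. By Theorem~\ref{thm:tract}, it suffices to construct a framed cyclic polymorphism of arity $p$.

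Call the $G_p$-orbit of an element of $(S^*)^p$ its \emph{pattern}. There are finitely many patterns. For each $d$, apply Lemma~\ref{lem:sample} to the empty tuple, obtaining $S$, $\Sigma$ and a total frame $\psi$. Let $S_d$ consist of $A_0$ and all $x\in S$ with $\psi(x)=\varphi^*(x)$. Put $\Omega_d=S_d^p$ and $\Gamma_d=\Sigma\wr\mZ_p$. The group $\Gamma_d$ is $N$-rough and acts by restrictions of elements of $G_p$. Elements of $\Omega_d$ with the same pattern lie in one $\Gamma_d$-orbit. Every set of at most $d$ elements of $(S^*)^p$ can be moved into $\Omega_d$ by $G_p$, as one sees by using Lemma~\ref{lem:sample}(2) with a total frame that agrees with $\varphi^*$ on $S^*$.

Apply Theorem~\ref{thm:fixed} to the restrictions to $\Omega_d$ of the homomorphisms from $(S^*)^p$ to the core. We obtain one for which the component of the value at $y\in\Omega_d$ is a function of the pattern of $y$. One such function occurs for infinitely many $d$. Let $\mathcal W$ be the set of homomorphisms from $(S^*)^p$ to the core whose components are given by this function everywhere. By compactness and $\omega$-categoricity, $\mathcal W$ is nonempty. It is closed under the polymorphisms of $\mC$ and under the action of $G_p$.

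Now apply Theorem~\ref{thm:fixed} to the generic tuples among the restrictions of $\mathcal W$ to $\Omega_d$. We obtain a generic $w_d\colon\Omega_d\to C$ with $\Gamma_d$-invariant shape. By the choice of $j$, the group $\Gamma_d$ acts linearly on $\spn{jw_d(\Omega_d)}$. By roughness it preserves a total frame $\psi_d$ on this span. So the label of $w_d(y)$ and the scalar $\psi_d(jw_d(y))$, where defined, are functions of the pattern of $y$. We restrict to an infinite set of values $d$ for which these functions coincide, and write $\delta(y)$ for the scalar.

Let $\bar y$ be a tuple from $(S^*)^p$, and let $g\in G_p$ move it into $\Omega_d$. The shape of $w_d(g\bar y)$ depends on neither $g$ nor $d$. Indeed, components and labels are given by the patterns, while linear relations and shared fibres are those of a generic restriction of $\mathcal W$ to $\bar y$. These shapes are compatible with taking subtuples. So they are realised by a single map $w\colon(S^*)^p\to C$, which can be built one element at a time and is a homomorphism to the core.

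Put $f=jw$. Then $f(\bar y)$ and $f(g\bar y)$ lie in the same $H$-orbit for all $\bar y$ and all $g\in G_p$. For $f(y)\notin A_0$ define $\varphi'(\gamma f(y))=\gamma\delta(y)$, and let $\varphi'$ vanish on the lines that miss the image of $f$. This is well defined, because any two elements of $(S^*)^p$ can be moved into some $\Omega_d$, where $\delta$ comes from the frame $\psi_d$. The linear action of $G_p$ on the span of the image preserves $\varphi'$. Hence $f$ and $\varphi'$ form a framed cyclic polymorphism.
\end{proof}

The proof also gives a finite criterion: unless $\mathrm P=\mathrm{NP}$, the problem $\Csp(\mA)$ is in P if and only if $\mT$ has a cyclic polymorphism.

\section{Future Work}

Lemma~\ref{lem:mashup} relies on the fact that different parts can be moved independently. It does not cover templates in which two parts are joined by a definable bijection, and Proposition~\ref{prop:core} does not cover named nonzero vectors in an infinite part. A natural next target is the class of all $\omega$-categorical structures of Morley rank one, which includes both. For structures of higher rank that are interpretable in vector spaces, one would also need a replacement for Lemma~\ref{lem:sample}, whose groups are transitive on single vectors with a given mark but not on tuples.

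\end{document}
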